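# A Short Proof of the GPMHSS Spectral Radius Bound for a Class of Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

Li, Liang, and Wu bounded the spectral radius of the generalized preconditioned modified Hermitian and skew-Hermitian splitting (GPMHSS) iteration for $(W+iT)x=b$, where $W$ and the two preconditioners are real symmetric positive definite and $T$ is real symmetric positive semidefinite. A shorter proof of their theorem is given, for all parameters $\alpha\ge0$ and $\beta>0$. It follows one eigenvector through the two half steps in a single norm, and it yields a smaller bound whenever the preconditioners are not proportional. A separate argument shows that, under the same hypotheses, the condition number in the bound can be omitted.

## 1. Introduction

We are concerned with the linear system

$$Ax=b,\qquad A=W+iT,\qquad x,b\in\mathbb C^n, \tag{1}$$

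in which $i=\sqrt{-1}$, the matrices $W,T\in\mathbb R^{n\times n}$ are symmetric, $W$ is positive definite, and $T$ is positive semidefinite. Structural dynamics [1] and optical tomography [2] are two sources of such systems.

Starting from the Hermitian and skew-Hermitian splitting (HSS) method [3], Bai, Benzi, and Chen obtained the modified HSS (MHSS) method [4] and its preconditioned form PMHSS [5], whose subsystems have real positive definite matrices. A two-parameter version was studied by Dehghan et al. [6]. Li, Liang, and Wu [7] allowed each half step to have its own preconditioner as well.

*The GPMHSS Method.* Fix $\alpha\ge0$, $\beta>0$, and symmetric positive definite matrices $P_1,P_2\in\mathbb R^{n\times n}$. From any $x^{(0)}\in\mathbb C^n$, generate the iterates for $k=0,1,\dots$ by

$$\begin{aligned}
(\alpha P_1+W)x^{(k+1/2)}&=(\alpha P_1-iT)x^{(k)}+b,\\
(\beta P_2+T)x^{(k+1)}&=(\beta P_2+iW)x^{(k+1/2)}-ib.
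\end{aligned}\tag{2}$$

The main result of [7], Theorem 2 there, bounds the spectral radius of this iteration by a product $\kappa(\hat P)\delta_1\delta_2$, recalled below. Yin and Dou [8] had earlier bounded the spectral radius of the corresponding generalization of HSS. The analyses in [4–6] concern $P_1=P_2$, and Bertolazzi and Frego [9, Lemma 1.1] treat $P_1=P_2=W$ by computing the eigenvalues. For general $P_1$ and $P_2$, we know of no proof other than the original one.

That proof scales the matrices containing $W$ by $P_1^{-1/2}$ and those containing $T$ by $P_2^{-1/2}$. It expands two matrix quotients into three terms each and reconciles the two scalings through a sequence of similarity transformations. In this paper the second scaling is avoided. Once $P_1=I$, replacing $\alpha I-iT$ by $\alpha I+T$ cannot decrease the norm of the image of a vector, and what remains is an application of the Cauchy–Schwarz inequality.

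Section 2 contains the complete proof. Section 3 is a supplement that removes $\kappa(\hat P)$ from the bound. Section 4 compares the bounds on an example, and Section 5 concludes.

## 2. Convergence Analysis in a Single Norm

Throughout, $\|\cdot\|$ is the Euclidean vector norm or the spectral matrix norm, and $\rho(\cdot)$ is the spectral radius. As in [7], put

$$\hat P=P_1^{-1/2}P_2^{1/2},\qquad \hat W=P_1^{-1/2}WP_1^{-1/2},\qquad \hat T=P_2^{-1/2}TP_2^{-1/2}.$$

Let $\gamma$, $\lambda$, and $\mu$ run over the eigenvalues of $\hat P\hat P^T$, $\hat W$, and $\hat T$, respectively. These are also the eigenvalues of $P_1^{-1}P_2$, $P_1^{-1}W$, and $P_2^{-1}T$. The spectral condition number of $\hat P$ is $\kappa=\kappa(\hat P)=\sqrt{\gamma_{\max}/\gamma_{\min}}$. The constants of [7, equation (10)] are

$$\delta_1=\max_\lambda\frac{\sqrt{\alpha^2+\lambda^2}}{\alpha+\lambda}+\frac{c_1}{\alpha+\lambda_{\min}},\qquad
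\delta_2=1+\frac{c_2}{\beta+\mu_{\min}}, \tag{3}$$

where

$$c_1=\beta\max_\gamma|\gamma-1|+|\beta-\alpha|,\qquad c_2=\alpha\max_\gamma\left|\frac1\gamma-1\right|+|\beta-\alpha|.$$

Theorem 2 of [7] consists of formula (4) and the inequality between the outer terms of (5).

**Theorem 1.** *Let $W,P_1,P_2\in\mathbb R^{n\times n}$ be symmetric positive definite, let $T\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $\alpha\ge0$, $\beta>0$. Then (2) has the iteration matrix*

$$M_{\alpha,\beta}=(\beta P_2+T)^{-1}(\beta P_2+iW)(\alpha P_1+W)^{-1}(\alpha P_1-iT), \tag{4}$$

*and*

$$\rho(M_{\alpha,\beta})\le\delta_1\bigl(1+\kappa(\delta_2-1)\bigr)\le\kappa\,\delta_1\delta_2. \tag{5}$$

*Proof.* The matrices on the left of (2) are positive definite, and eliminating $x^{(k+1/2)}$ gives (4). Applying one real congruence $X\mapsto S^TXS$ to $W,T,P_1,P_2$ turns $M_{\alpha,\beta}$ into $S^{-1}M_{\alpha,\beta}S$ and preserves the numbers $\gamma,\lambda,\mu$. We may therefore assume $P_1=I$. The symmetric matrix $E=\beta P_2-\alpha I$ then satisfies

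$$\|E\|=\max_\gamma|\beta\gamma-\alpha|\le c_1,\qquad \|EP_2^{-1}\|=\max_\gamma|\beta-\alpha/\gamma|\le c_2 .$$

Let $M_{\alpha,\beta}x=\zeta x$ with $\|x\|=1$. Put $u=(\beta P_2+T)x\ne0$ and $y=(\alpha I+W)^{-1}(\alpha I-iT)x$, so that $\zeta u=(\beta P_2+iW)y$. Then

$$\begin{aligned}
|\zeta|\,\|u\|&\le\|(\alpha I+iW)y\|+c_1\|y\|\\
&\le\delta_1\|(\alpha I+W)y\|=\delta_1\|(\alpha I-iT)x\|\\
&\le\delta_1\|(\alpha I+T)x\|=\delta_1\|u-Ex\|\\
&\le\delta_1\bigl(\|u\|+c_2\|P_2x\|\bigr).
\end{aligned}\tag{6}$$

The second inequality is read off from (3) in an orthonormal eigenbasis of $W$. The third holds because $\|(\alpha I+T)x\|^2-\|(\alpha I-iT)x\|^2=2\alpha x^*Tx\ge0$.

Finally, $p=x^*P_2x$ satisfies the Rayleigh quotient bounds $p\ge\gamma_{\min}$ and $x^*Tx\ge\mu_{\min}p$. Hence

$$\|P_2x\|^2\le\gamma_{\max}\,p\le\kappa^2p^2,\qquad(\beta+\mu_{\min})\,p\le x^*u\le\|u\|. \tag{7}$$

Thus $c_2\|P_2x\|\le\kappa(\delta_2-1)\|u\|$, and dividing (6) by $\|u\|$ gives the first inequality in (5). The second follows from $\kappa\ge1$. $\square$

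We add three comments on the theorem and its proof.

(i) The solution of (1) is fixed by both half steps of (2). The iterates therefore converge to it from every $x^{(0)}$ whenever either bound in (5) is less than 1. The two bounds differ by $(\kappa-1)\delta_1$, which is positive unless $P_2$ is a multiple of $P_1$.

(ii) Compared with [7], the proof needs no two-step splitting lemma, no cyclic permutation of factors, no scaling by $P_2^{-1/2}$, and no expansion of matrix quotients. The matrix $T$ is never diagonalized. Apart from its symmetry, (6) and (7) use only the inequality $x^*Tx\ge\mu_{\min}x^*P_2x\ge0$ for the single vector $x$.

(iii) Several ingredients are known. Splitting off $E$ in the first line of (6) follows [7]. The comparisons of $\alpha I+iW$ with $\alpha I+W$ and of $\alpha I-iT$ with $\alpha I+T$ come from the MHSS analysis [4], to which (6) reduces when $\alpha=\beta$ and $P_1=P_2=I$. The estimate $\|P_2x\|\le\kappa p$ is a crude form of the Kantorovich inequality [10]. The simplification lies in comparing the $T$ terms with the shift $\alpha I$ of the first half step, and only then passing to $\beta P_2$ by (7).

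## 3. A Bound without the Condition Number

This section is not needed for Theorem 1. It uses complex symmetry, which has played no role so far, to show that the factor $\kappa$ is superfluous. The tool is an elementary fact about similarity scalings, for which no novelty is claimed; see [11] for the general problem of optimal diagonal scaling.

**Lemma 2.** *If $Z=Z^T\in\mathbb C^{n\times n}$ and $D\in\mathbb R^{n\times n}$ is nonsingular, then $\|Z\|\le\|D^{-1}ZD\|$.*

*Proof.* Put $Y=D^{-1}ZD$. Since $D$ is real, $Z^*Z=\bar ZZ=D\bar YYD^{-1}$. Hence $\|Z\|^2=\rho(\bar YY)\le\|\bar Y\|\,\|Y\|=\|Y\|^2$. $\square$

**Theorem 3.** *Under the hypotheses of Theorem 1, $\rho(M_{\alpha,\beta})\le\delta_1\delta_2$.*

*Proof.* A real congruence makes $P_1$ and $P_2$ diagonal, say with positive entries $p_j$ and $q_j$. After a further congruence by $\operatorname{diag}\bigl((\alpha^2p_j^2+\beta^2q_j^2)^{-1/4}\bigr)$, the diagonal matrix $C=\alpha P_1+i\beta P_2$ is unitary. As before, these changes preserve $\rho(M_{\alpha,\beta})$, $\delta_1$, and $\delta_2$.

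By (4), $M_{\alpha,\beta}$ is similar to $FG$, where

$$\begin{aligned}
F&=(\beta P_2+iW)(\alpha P_1+W)^{-1}=iI-iC(\alpha P_1+W)^{-1},\\
G&=(\alpha P_1-iT)(\beta P_2+T)^{-1}=-iI+C(\beta P_2+T)^{-1}.
\end{aligned}\tag{8}$$

The right-hand sides show that $C^{-1}F$ and $C^{-1}G$ are complex symmetric. Apply Lemma 2 to them with $D=P_1^{1/2}$ and $D=P_2^{1/2}$, respectively, and write $\Gamma=P_1^{-1}P_2$. Since $C$ is unitary and commutes with both choices of $D$,

$$\begin{aligned}
\|F\|&\le\|P_1^{-1/2}FP_1^{1/2}\|=\bigl\|\bigl[(\alpha I+i\hat W)+(\beta\Gamma-\alpha I)\bigr](\alpha I+\hat W)^{-1}\bigr\|\le\delta_1,\\
\|G\|&\le\|P_2^{-1/2}GP_2^{1/2}\|=\bigl\|\bigl[(\beta I-i\hat T)+(\alpha\Gamma^{-1}-\beta I)\bigr](\beta I+\hat T)^{-1}\bigr\|\le\delta_2 .
\end{aligned}\tag{9}$$

The last step in each line is the estimate made in [7]. It follows from the triangle inequality, the spectral theorem for $\hat W$ and $\hat T$, and the bounds

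$$\|\beta\Gamma-\alpha I\|\le c_1,\qquad \|\alpha\Gamma^{-1}-\beta I\|\le c_2,\qquad \sqrt{\beta^2+\mu^2}\le\beta+\mu .$$

Therefore $\rho(M_{\alpha,\beta})\le\|F\|\,\|G\|\le\delta_1\delta_2$. $\square$

## 4. Numerical Example

Since $\delta_1\ge1/\sqrt2$ and $\delta_2\ge1$, the bound $\kappa\delta_1\delta_2$ cannot establish convergence when $\kappa\ge\sqrt2$. The following example, which can be checked by hand, shows that both smaller bounds can.

*Example 4.* Take $\alpha=\beta=1$, $P_1=I$, and

$$P_2=\frac12\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad W=\frac12\begin{pmatrix}7&1\\1&7\end{pmatrix},\qquad T=49P_2+\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Here $\gamma\in\{1/2,3/2\}$, $\lambda\in\{3,4\}$, and $\mu_{\min}=49$. Consequently $c_1=1/2$, $c_2=1$, and

$$\kappa=\sqrt3,\qquad\delta_1=\frac{\sqrt{17}}5+\frac18,\qquad\delta_2=\frac{51}{50}.$$

TABLE 1: Upper bounds for $\rho(M_{\alpha,\beta})$ in Example 4.

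| Source | Bound | Value (rounded) |
|---|---|---|
| [7, Theorem 2] | $\kappa\delta_1\delta_2$ | 1.678 |
| Theorem 1 | $\delta_1(1+\kappa(\delta_2-1))$ | 0.983 |
| Theorem 3 | $\delta_1\delta_2$ | 0.969 |

## 5. Conclusion

The GPMHSS bound of Li, Liang, and Wu follows, under exactly their hypotheses, from the chain (6) and the scalar estimates (7). The same argument lowers the bound by $(\kappa-1)\delta_1$. A separate argument based on complex symmetry lowers it to $\delta_1\delta_2$.
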